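\documentclass[twoside,11pt]{article}
\usepackage[top=1in, bottom=1in, left=1in, right=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\bth}{\mbf{\theta}}
\newcommand{\dth}{\Delta\mbf{\theta}_S}
\newcommand{\imp}{\mathrm{imp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Lazy Variable Importance Expansion for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

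\begin{abstract}
Lazy training estimates the importance of a group of features without fitting a second neural network. For deep ReLU classifiers, Singh, Pennella, Kabir and Shen (2026) derived a linear expansion of the resulting statistic under the null hypothesis, with remainder $o_p(n^{-1/2})$. Their argument uses local Rademacher complexities and the spectrum of the neural tangent kernel. In this paper, we prove the expansion from a deterministic bound on the lazy update and a single union bound. The proof is self-contained, assumes no eigenvalue decay and gives an explicit remainder. Their algorithm computes a variant of the statistic, in which the updated network is scored on mean-imputed inputs. We show that this variant has the same expansion if and only if a rate of convergence asserted in the original proof holds, and that this rate can fail.
\end{abstract}

\textbf{Keywords}: Covering Number, Lazy Training, Logistic Loss, Mean Imputation, Variable Importance

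\section{Introduction}
The importance of a group of features can be measured by how much predictive performance is lost when the group is withheld. With deep neural networks, refitting the model for each group is expensive. Lazy variable importance (VI) avoids this cost by correcting the weights of the full network through one ridge-penalized linearized fit. \citet{singh2026}, henceforth SPKS, study this procedure for binary responses. Their main theorem (Theorem 25) expands the lazy VI statistic under the null hypothesis with an error of order $o_p(n^{-1/2})$. Our purpose is to give a short proof of that theorem from first principles.

\subsection{Related Literature}
\citet{williamson2023} gave general conditions under which plug-in VI estimators are asymptotically linear. \citet{gao2022} introduced lazy VI for regression, building on the lazy training regime of \citet{chizat2019}. For classification, the argument of SPKS is the only one we know. It bounds the error of the full network by chaining and local Rademacher complexity \citep{bartlett2005}, follows the Newton--Raphson iterates of the lazy fit using tail bounds for quadratic forms, and localizes a second time in the Hilbert space of the neural tangent kernel (NTK). It then turns to the five conditions of \citet{williamson2023}, one of which is a Donsker property.

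The tools used here are classical. Discretizing the weights and applying a Bernstein-type inequality with a union bound goes back, for neural networks, to \citet{barron1991,barron1994}; see also \citet[Theorem 1]{mehta2017}. Layer-by-layer perturbation bounds are standard \citep{bartlett2017}. The vanishing of the influence function under the null hypothesis is pointed out in \citet[Section 3.4]{williamson2023}. The quadratic bounds (\ref{eq:curv}) on the logistic risk and the stationarity equation (\ref{eq:stat}) also appear in SPKS. Finally, the unreliability of a fitted model at altered inputs when features are correlated is discussed by \citet{hooker2021} and \citet[Section 3.3]{gao2022}. Our counterexample is an instance of that phenomenon.

\subsection{Our Contributions}
The simplification comes from one observation. Logistic residuals lie in $[-1,1]$, so the penalty prescribed by SPKS forces the lazy update to have length $o(n^{-1/4})$ for \emph{every} data set. The lazy fit therefore needs no statistical analysis of its own. We obtain the following results.
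\begin{itemize}
    \item \textbf{A shorter proof.} One two-sided inequality for the empirical excess risk gives both the convergence rate of the network and the remainder of the expansion. Markov's inequality and a union bound are the only probabilistic tools.

    \item \textbf{A stronger statement.} Theorem \ref{thm:main} contains Theorem 25 of SPKS as stated there. It removes their eigenvalue assumption, allows more values of the penalty and bounds the remainder explicitly.

    \item \textbf{An exact condition for imputed inputs.} Algorithm 1 of SPKS scores the updated network on mean-imputed inputs. If their theorem is read as a claim about that statistic, it is false without a further condition (Proposition \ref{prop:counter}). Theorem \ref{thm:imp} proves it under a condition that is both necessary and sufficient, and on which their proof also relies.
\end{itemize}

\subsection{Notations}
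We write $[p]=\{1,\ldots,p\}$, $\sigma(a)=1/(1+e^{-a})$ and $\varphi(a)=\max\{a,0\}$, with $\varphi$ acting on vectors coordinatewise. The symbols $\norm{\mbf{x}}$ and $\norm{\mbf{A}}_{op}$ stand for the Euclidean and operator norms. For a function $f$, possibly depending on the data, $\norm{f}^2=\int f^2\,dP_{\mbf{X}}$, where $P_{\mbf{X}}$ is the law of the features. The empirical distribution is $\mbb{P}_n$. The constant $C$ may change between occurrences, but depends only on the quantities $L,\kappa,\kappa_1,\ldots,\kappa_L$ of Section \ref{sec:setup}.

\subsection{Organization of the Paper}
Section 2 recalls a covering bound and the VI framework. Section 3 states three lemmas and the main results, Section 4 gives examples concerning imputation, and Section 5 concludes. Proofs are collected in the appendices.

\section{Preliminaries}
\subsection{Covering a Ball}\label{sec:cover}
In a $d$-dimensional normed space, a ball of radius $R$ contains an $(R/n)$-net with at most $(3n)^d$ points. To see this, take a maximal subset whose points are more than $R/n$ apart. It is a net by maximality. The balls of radius $R/(2n)$ around its points are disjoint and lie in a ball of radius $R+R/(2n)$, so by comparing volumes there are at most $(2n+1)^d$ of them.

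\subsection{The Framework of Variable Importance}
Let $\mbf{Z}=(\mbf{X},Y)\sim P_0$ take values in $\mbb{R}^p\times\{0,1\}$. The logistic loss and the associated predictiveness are
$$
\ell(a,y)=-ya+\log(1+e^a),\qquad V(f,P)=-\mbb{E}_P[\ell(f(\mbf{X}),Y)].
$$
Given a class $\mcal{F}$ and $S\subset[p]$, let $\mcal{F}_{-S}$ consist of the members of $\mcal{F}$ that do not depend on the coordinates in $S$. Let $f_0$ and $f_{0,-S}$ maximize $V(\cdot,P_0)$ over $\mcal{F}$ and $\mcal{F}_{-S}$. Following \citet{williamson2023}, the importance of $S$ is
$$
\psi_{0,S}=V(f_0,P_0)-V(f_{0,-S},P_0),
$$
and the null hypothesis is $H_0:\psi_{0,S}=0$. Because $V$ is linear in $P$, its G\^ateaux derivative toward the point mass at $\mbf{z}=(\mbf{x},y)$ is
\begin{equation}\label{eq:gateaux}
\dot V(f,P_0;\delta_{\mbf{z}}-P_0)=-\ell(f(\mbf{x}),y)-V(f,P_0).
\end{equation}
We denote the population and empirical excess risks by
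$$
\mcal{E}(f)=V(f_0,P_0)-V(f,P_0),\qquad \mcal{E}_n(f)=V(f_0,\mbb{P}_n)-V(f,\mbb{P}_n).
$$

\section{Main Results}
\subsection{Problem Setup}\label{sec:setup}
We work in the setting of SPKS. The observations $\mbf{Z}_i=(\mbf{X}_i,Y_i)$, $i\in[n]$, are i.i.d.\ from $P_0$, with $n\geq2$ and $\norm{\mbf{X}}\leq\kappa$. A vector $\bth\in\mbb{R}^W$ lists the entries of the weight matrices of the real-valued network
$$
h_{\bth}(\mbf{x})=\mbf{W}_L\varphi(\mbf{W}_{L-1}\cdots\varphi(\mbf{W}_1\mbf{x})).
$$
The class $\mcal{F}$ is defined by the constraints $\norm{\mbf{W}_l}_{op}\leq\kappa_l$ and $\norm{\mbf{W}_l^T}_{2,1}\leq b_l$ for $l\in[L]$, where $\norm{\cdot}_{2,1}$ adds the Euclidean norms of the columns. The second constraint plays no role below. The numbers $L,\kappa,\kappa_l,b_l$ are fixed, while $W$ may grow with $n$. The fitted weights $\bth_f$ minimize the empirical logistic risk subject to these constraints, so that $h_{\bth_f}\in\mcal{F}$, as in the proofs of SPKS.

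For $\mbf{m}\in\mbb{R}^p$, let $T_{\mbf{m}}\mbf{x}$ be $\mbf{x}$ with its coordinates in $S$ replaced by those of $\mbf{m}$. The imputed inputs are $\mbf{X}_{i,-S}=T_{\bar{\mbf{m}}}\mbf{X}_i$, where $\bar{\mbf{m}}$ is either the population mean or the sample mean of the features. In both cases $\norm{\bar{\mbf{m}}}\leq\kappa$. Let $\mbf{\Phi}_{-S}$ be the $n\times W$ matrix with rows $\mbf{\phi}_i^T=[\nabla_{\bth}h_{\bth_f}(\mbf{X}_{i,-S})]^T$, under any convention at the kinks of $\varphi$, and let $\mbf{K}_{-S}=\mbf{\Phi}_{-S}\mbf{\Phi}_{-S}^T$ be the NTK matrix. The lazy update and the lazy VI statistic are
\begin{align}
\dth&=\operatorname*{argmin}_{\mbf{w}\in\mbb{R}^W}\ \frac1n\sum_{i=1}^n\ell\left(h_{\bth_f}(\mbf{X}_{i,-S})+\mbf{\phi}_i^T\mbf{w},\,Y_i\right)+\frac\lambda2\norm{\mbf{w}}^2,\label{eq:lazy}\\
\hat\psi_{n,S}&=V(h_{\bth_f},\mbb{P}_n)-V(h_{\bth_f+\dth},\mbb{P}_n).\label{eq:psi}
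\end{align}

\subsection{Assumptions}\label{sec:assume}
\begin{itemize}
    \item[(B1)] \textbf{(Model)} The logit of $\mbb{P}(Y=1\mid\mbf{X})$ belongs to $\mcal{F}$.
    \item[(B2)] \textbf{(Penalty)} $\lambda\geq\left(1\vee\frac14\norm{\mbf{K}_{-S}}_{op}\right)\varsigma_n$ for a deterministic sequence $\varsigma_n>0$ with $n^{1/4}\varsigma_n\to\infty$.
    \item[(B3)] \textbf{(Network Size)} $W=o(\sqrt n/\log n)$.
\end{itemize}
All three are used by SPKS. Assumption (B1) is the hypothesis of their Proposition 8, which the proof of their main theorem invokes. Assumption (B3) is part of that theorem. Their (A2) is (B2) with equality and with a further lower bound on $\varsigma_n$.

We do not need their (A1), which requires the eigenvalues of $\mbf{K}_{-S}/n$ to satisfy $\mu_j\leq cj^{-\alpha}$ for $j\geq N_0$, with $\alpha>1$. (It also lists all $n$ eigenvalues as positive. This must be read as nonnegative, since $\mbf{K}_{-S}$ has rank at most $W<n$.)

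\subsection{Convergence Rate of $h_{\bth_f}$}
The lazy update may move the network out of $\mcal{F}$, so we use a slightly larger class. Define the norm $\norm{\bth}_*=\max_l\norm{\mbf{W}_l}_{op}$, which is at most $\norm{\bth}$, and put
$$
\rho=1+\max_l\kappa_l,\qquad M=2\kappa\rho^L,\qquad s=\sigma'(M)/4,
$$
$$
\Theta=\{\bth:\norm{\bth}_*\leq\rho\},\qquad
\mcal{G}=\{h_{\bth},\ h_{\bth}\circ T_{\mbf{m}}:\ \bth\in\Theta,\ \norm{\mbf{m}}\leq\kappa\}\supset\mcal{F}.
$$
The functions $h_{\bth}\circ T_{\mbf{m}}$ are needed only for the imputed statistic.

\begin{lemma}[Boundedness and Covering]\label{lem:net}
For $\bth,\bth'\in\Theta$ and $\norm{\mbf{x}},\norm{\mbf{x}'}\leq2\kappa$,
\begin{equation}\label{eq:lip}
\abs{h_{\bth}(\mbf{x})}\leq M,\qquad
\abs{h_{\bth}(\mbf{x})-h_{\bth'}(\mbf{x}')}\leq\frac{LM}{\rho}\norm{\bth-\bth'}_*+\rho^L\norm{\mbf{x}-\mbf{x}'}.
\end{equation}
There is a deterministic set $\mcal{N}\subset\mcal{G}$ with $\abs{\mcal{N}}\leq2(3n)^{2W}$ such that, uniformly on $\{\norm{\mbf{x}}\leq\kappa\}$, each $f\in\mcal{G}$ is bounded by $M$ and is within $(L+1)M/n$ of a member of $\mcal{N}$.
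\end{lemma}

The next lemma is the only probabilistic step.

\begin{lemma}[Two-sided Bound for the Excess Risk]\label{lem:risk}
Assume (B1). For every $f\in\mcal{G}$,
\begin{equation}\label{eq:curv}
2s\norm{f-f_0}^2\leq\mcal{E}(f)\leq\tfrac18\norm{f-f_0}^2.
\end{equation}
Let $t>0$ and $r_n=(W\log n+t)/n$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:two}
s\norm{f-f_0}^2-Cr_n\leq\mcal{E}_n(f)\leq\tfrac14\norm{f-f_0}^2+Cr_n\qquad\text{for all }f\in\mcal{G}.
\end{equation}
\end{lemma}

Since $f_0\in\mcal{F}$, the definition of $\bth_f$ gives $\mcal{E}_n(h_{\bth_f})\leq0$. The lower bound in (\ref{eq:two}) then yields the convergence rate.

\begin{corollary}\label{cor:rate}
On the event (\ref{eq:two}), $\norm{h_{\bth_f}-f_0}^2\leq Cr_n$.
\end{corollary}

\subsection{Bounding $\norm{\dth}$}
The following bound replaces the entire analysis of the linearized network.

\begin{lemma}\label{lem:step}
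Under (B2), every data set satisfies $\norm{\dth}\leq2/(\sqrt n\,\varsigma_n)$.
\end{lemma}

\subsection{Lazy VI for Binary Classification}
Let $t_n>0$ be any sequence with $t_n=o(\sqrt n)$, and set
$$
\varepsilon_n=\frac{W\log n+t_n+\varsigma_n^{-2}}{n}.
$$
By (B2) and (B3), $\varepsilon_n=o(n^{-1/2})$. From now on $n$ is large enough that $n\varsigma_n^2\geq4$.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3). For any $S\subset[p]$, under $H_0$,
\begin{equation}\label{eq:main}
\hat\psi_{n,S}-\psi_{0,S}=\frac1n\sum_{i=1}^n\left[\dot V(f_0,P_0;\delta_{\mbf{Z}_i}-P_0)-\dot V(f_{0,-S},P_0;\delta_{\mbf{Z}_i}-P_0)\right]+\mcal{R}_n,
\end{equation}
where $\abs{\mcal{R}_n}\leq C\varepsilon_n$ with probability at least $1-e^{-t_n}$. In particular, $\mcal{R}_n=o_p(n^{-1/2})$.
\end{theorem}

For $\alpha>1$ we may take $t_n=n^{1/(\alpha+1)}$. This gives Theorem 25 of SPKS, with the exceptional probability $31e^{-n^{1/(\alpha+1)}}$ reduced to $e^{-n^{1/(\alpha+1)}}$.

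The statistic (\ref{eq:psi}) is the one displayed in that theorem. Algorithm 1 of SPKS uses the same notation, but feeds imputed inputs to the updated network. To treat this version, define
$$
\hat\psi^{\imp}_{n,S}=V(h_{\bth_f},\mbb{P}_n)-V(h_{\bth_f+\dth}\circ T_{\bar{\mbf{m}}},\mbb{P}_n),\qquad
D_n=\norm{h_{\bth_f}\circ T_{\bar{\mbf{m}}}-f_0}.
$$

\begin{theorem}\label{thm:imp}
Assume (B1)--(B3). For any $S\subset[p]$, with probability at least $1-e^{-t_n}$,
\begin{equation}\label{eq:imp}
\tfrac s2D_n^2-C\varepsilon_n\leq\hat\psi^{\imp}_{n,S}\leq\tfrac12D_n^2+C\varepsilon_n.
\end{equation}
Consequently, under $H_0$, the expansion (\ref{eq:main}) holds for $\hat\psi^{\imp}_{n,S}$ with remainder $o_p(n^{-1/2})$ if and only if
\begin{equation}\label{eq:cond}
D_n=o_p(n^{-1/4}).
\end{equation}
\end{theorem}

Under $H_0$, $D_n$ is the quantity that SPKS denote by $\norm{h_{\bth_f,-S}-f_{0,-S}}$. When checking their condition (R1), they assert (\ref{eq:cond}) on the basis of their Theorem 15. That theorem, like Corollary \ref{cor:rate}, controls $h_{\bth_f}$ under the law of $\mbf{X}$, whereas $D_n$ involves the law of the imputed input. Section \ref{sec:examples} shows that the distinction matters.

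\begin{remark}[Held-out Data]
Algorithm 1 of SPKS also evaluates $V$ on an independent test sample. If that sample has size $n'\asymp n$, both theorems remain true with probability at least $1-2e^{-t_n}$, and $C$ then also depends on the bounds for $n'/n$. Indeed, the proofs in Appendix \ref{app:main} apply unchanged, with Corollary \ref{cor:rate} used on the training sample and (\ref{eq:two}) on the test sample.
\end{remark}

\section{Examples}\label{sec:examples}
This section concerns only condition (\ref{eq:cond}) and is not used in proving the two theorems. The condition holds when the feature distribution puts enough mass at or near the imputed inputs.

\begin{proposition}\label{prop:suff}
Assume (B1)--(B3) and $H_0$, and let $\mbf{m}_0=\mbb{E}\mbf{X}$. Then (\ref{eq:cond}) holds in each of the following cases, where $\Gamma,a,b>0$ are fixed.
\begin{enumerate}
    \item The law of $T_{\mbf{m}_0}\mbf{X}$ has a density bounded by $\Gamma$ with respect to $P_{\mbf{X}}$.
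    \item $S=\{j\}$, $W=o(n^{1/4}/\log n)$, and the conditional density of the $j$th feature given the others is at least $b$ on $[m_{0,j}-2a,m_{0,j}+2a]$.
\end{enumerate}
\end{proposition}

The condition can fail when features are redundant. Let $U$ be uniform on $\{-1,1\}$, let $\mbf{X}=(U,U)$, and let $\mbb{P}(Y=1\mid\mbf{X})=\sigma(\varphi(U))$. Take the networks $h_{\bth}(\mbf{x})=w_0\varphi(w_1x_1+w_2x_2)$ with $\kappa_l=b_l=1$. Both $\varphi(x_1)$ and $\varphi(x_2)$ belong to $\mcal{F}$ and equal the true logit almost surely. Thus (B1) holds, and $H_0$ is true for both $S=\{1\}$ and $S=\{2\}$. Since $W=3$, (B3) holds, and so does the eigenvalue decay assumption of SPKS with $N_0=4$.

\begin{proposition}\label{prop:counter}
In this example, for any choice of the empirical risk minimizer and any penalty satisfying (B2),
$$
\max_{j\in\{1,2\}}\hat\psi^{\imp}_{n,\{j\}}\geq\frac{s}{64}-o_p(1).
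$$
Hence the expansion with remainder $o_p(n^{-1/2})$ fails for $\hat\psi^{\imp}_{n,S}$ for at least one of $S=\{1\}$ and $S=\{2\}$.
\end{proposition}

\section{Discussions and Conclusions}
Under the penalty (B2), the lazy update moves the network by $o(n^{-1/4})$. The empirical excess risk is quadratic in the distance to $f_0$, up to constant factors and an error of order $W\log n/n$. These two facts account for the expansion. The architecture enters the argument only through Lemma \ref{lem:net}, so any 1-Lipschitz activation vanishing at zero could replace the ReLU.

Two limitations should be kept in mind. (1) The linear term in (\ref{eq:main}) is zero under $H_0$, so the expansion does not by itself calibrate a $Z$-test. \citet[Section 3.4]{williamson2023} address this degeneracy by sample splitting. (2) An update as small as the one in Lemma \ref{lem:step} cannot repair an imputation error of constant size, which is why Proposition \ref{prop:counter} holds. For the same reason $\hat\psi_{n,S}$ tends to zero under the alternative as well, so the imputed statistic is the one suited to estimating importance. Guarantees for that statistic with redundant features would require smaller penalties and a different analysis.

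\newpage
\appendix
\section*{Appendix}
Appendix \ref{app:lemmas} proves the three lemmas, Appendix \ref{app:main} the two theorems, and Appendix \ref{app:examples} the propositions of Section \ref{sec:examples}. No result from the cited literature is assumed.

\section{Proof of the Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:net}}
\begin{proof}
Each layer is $\rho$-Lipschitz and maps $\mbf{0}$ to $\mbf{0}$. Hence $h_{\bth}$ is $\rho^L$-Lipschitz and $\abs{h_{\bth}(\mbf{x})}\leq M$. Pass from $\bth$ to $\bth'$ one matrix at a time. The input to layer $l$ has norm at most $2\kappa\rho^{l-1}$, and the later layers together are $\rho^{L-l}$-Lipschitz. So each of the $L$ replacements changes the output by at most $(M/\rho)\norm{\bth-\bth'}_*$. This proves (\ref{eq:lip}).

By Section \ref{sec:cover} and $p\leq W$, there are a $(\rho/n)$-net of $(\Theta,\norm{\cdot}_*)$ and a $(\kappa/n)$-net of $\{\norm{\mbf{m}}\leq\kappa\}$, each with at most $(3n)^W$ points. Let $\mcal{N}$ consist of the functions $h_{\bth}$ and $h_{\bth}\circ T_{\mbf{m}}$ with $\bth$ and $\mbf{m}$ in these nets. For $\norm{\mbf{x}}\leq\kappa$ we have $\norm{T_{\mbf{m}}\mbf{x}}\leq2\kappa$ and $\norm{T_{\mbf{m}}\mbf{x}-T_{\mbf{m}'}\mbf{x}}\leq\norm{\mbf{m}-\mbf{m}'}$. Thus (\ref{eq:lip}) gives the bound $M$ and an approximation error of at most $(LM+\kappa\rho^L)/n\leq(L+1)M/n$.
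\end{proof}

\subsection{Proof of Lemma \ref{lem:risk}}
\begin{proof}
The first two derivatives of $\ell(a,y)$ in $a$ are $\sigma(a)-y\in[-1,1]$ and $\sigma'(a)$, and $4s\leq\sigma'\leq1/4$ on $[-M,M]$. By Taylor's theorem,
$$
2s(a-b)^2\leq\ell(a,y)-\ell(b,y)-(\sigma(b)-y)(a-b)\leq\tfrac18(a-b)^2,\qquad a,b\in[-M,M].
$$
Let $f^*\in\mcal{F}$ be the true logit given by (B1). Put $a=f(\mbf{X})$, $b=f^*(\mbf{X})$, $y=Y$ and take expectations. The linear term has mean zero, so
$$
2s\norm{f-f^*}^2\leq V(f^*,P_0)-V(f,P_0)\leq\tfrac18\norm{f-f^*}^2.
$$
Taking $f$ to be the maximizer $f_0$ shows that $f_0=f^*$ almost surely, and (\ref{eq:curv}) follows.

Now fix $f\in\mcal{G}$, and write $d=\norm{f-f_0}$ and $g=\ell(f(\mbf{X}),Y)-\ell(f_0(\mbf{X}),Y)$. Then $\mbb{E}g=\mcal{E}(f)$. Since $\ell$ is 1-Lipschitz in $a$, we have $\mbb{E}g^2\leq d^2$ and $\abs{sg}\leq2Ms\leq Me^{-M}\leq1$. The inequality $e^x\leq1+x+x^2$ for $\abs{x}\leq1$ gives, for either sign,
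$$
\mbb{E}e^{\pm sg}\leq1\pm s\mcal{E}(f)+s^2d^2\leq\exp\{\pm s\mcal{E}(f)+s^2d^2\}.
$$
By independence, $\mbb{E}\exp\{\pm sn[\mcal{E}_n(f)-\mcal{E}(f)]\}\leq\exp\{ns^2d^2\}$. Markov's inequality then gives, for $u>0$,
$$
\mbb{P}\left(\abs{\mcal{E}_n(f)-\mcal{E}(f)}>sd^2+\frac{u}{sn}\right)\leq2e^{-u}.
$$
Choose $u=t+\log(2\abs{\mcal{N}})\leq Cnr_n$ and take a union bound over the set $\mcal{N}$ of Lemma \ref{lem:net}. In view of (\ref{eq:curv}) and $s\leq1/16$, the inequalities in (\ref{eq:two}) hold for all $f\in\mcal{N}$ with probability at least $1-e^{-t}$.

Finally, let $\eta=(L+1)M/n\leq Cr_n$. Replacing any $f\in\mcal{G}$ by its approximation in $\mcal{N}$ changes $\mcal{E}_n(f)$ by at most $\eta$ and $\norm{f-f_0}^2$ by at most $4M\eta$. So (\ref{eq:two}) holds on all of $\mcal{G}$ after enlarging $C$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
\begin{proof}
The objective in (\ref{eq:lazy}) is smooth and strongly convex, and its gradient vanishes at $\dth$. That is,
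\begin{equation}\label{eq:stat}
n\lambda\dth=\mbf{\Phi}_{-S}^T\mbf{\xi},\qquad \xi_i=Y_i-\sigma\left(h_{\bth_f}(\mbf{X}_{i,-S})+\mbf{\phi}_i^T\dth\right)\in[-1,1].
\end{equation}
Here $\norm{\mbf{\xi}}\leq\sqrt n$. By (B2) and the inequality $x\leq1\vee x^2$,
$$
\norm{\mbf{\Phi}_{-S}}_{op}=\norm{\mbf{K}_{-S}}_{op}^{1/2}\leq2\left(1\vee\tfrac14\norm{\mbf{K}_{-S}}_{op}\right)\leq2\lambda/\varsigma_n.
$$
Therefore $n\lambda\norm{\dth}\leq2\lambda\sqrt n/\varsigma_n$.
\end{proof}

\section{Proof of the Main Results}\label{app:main}
\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Under $H_0$ we have $\mcal{E}(f_{0,-S})=\psi_{0,S}=0$, so $f_{0,-S}=f_0$ almost surely by (\ref{eq:curv}). By (\ref{eq:gateaux}), the sum in (\ref{eq:main}) vanishes almost surely. Hence
$$
\mcal{R}_n=\hat\psi_{n,S}=\mcal{E}_n(h_{\bth_f+\dth})-\mcal{E}_n(h_{\bth_f}).
$$
Lemma \ref{lem:step} and $n\varsigma_n^2\geq4$ give $\norm{\dth}_*\leq1$, so $\bth_f+\dth\in\Theta$. By (\ref{eq:lip}) and Lemma \ref{lem:step},
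\begin{equation}\label{eq:close}
\sup_{\norm{\mbf{x}}\leq2\kappa}\abs{h_{\bth_f+\dth}(\mbf{x})-h_{\bth_f}(\mbf{x})}^2\leq\frac{4L^2M^2}{n\varsigma_n^2}\leq C\varepsilon_n.
\end{equation}
Work on the event (\ref{eq:two}) with $t=t_n$, for which $r_n\leq\varepsilon_n$. By Corollary \ref{cor:rate} and (\ref{eq:close}), both $f=h_{\bth_f}$ and $f=h_{\bth_f+\dth}$ satisfy $\norm{f-f_0}^2\leq C\varepsilon_n$. By (\ref{eq:two}), both satisfy $\abs{\mcal{E}_n(f)}\leq C\varepsilon_n$. Thus $\abs{\mcal{R}_n}\leq C\varepsilon_n$. The choice $t_n=\log n$ gives $\mcal{R}_n=o_p(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:imp}}
\begin{proof}
Work on the same event, and let $f=h_{\bth_f+\dth}\circ T_{\bar{\mbf{m}}}\in\mcal{G}$. The bounds (\ref{eq:close}) and $\abs{\mcal{E}_n(h_{\bth_f})}\leq C\varepsilon_n$ did not use $H_0$. By (\ref{eq:close}), $\norm{f-f_0}$ differs from $D_n$ by at most $C\sqrt{\varepsilon_n}$, so
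$$
\tfrac12D_n^2-C\varepsilon_n\leq\norm{f-f_0}^2\leq2D_n^2+C\varepsilon_n.
$$
Since $\hat\psi^{\imp}_{n,S}=\mcal{E}_n(f)-\mcal{E}_n(h_{\bth_f})$, substituting this into (\ref{eq:two}) gives (\ref{eq:imp}). Under $H_0$, both $\psi_{0,S}$ and the sum in (\ref{eq:main}) vanish, so the expansion says exactly that $\hat\psi^{\imp}_{n,S}=o_p(n^{-1/2})$. By (\ref{eq:imp}) with $t_n=\log n$, this is equivalent to (\ref{eq:cond}).
\end{proof}

\section{Technical Details for the Examples}\label{app:examples}
\subsection{Proof of Proposition \ref{prop:suff}}
\begin{proof}
The function $v=h_{\bth_f}-f_{0,-S}$ is $2\rho^L$-Lipschitz. Under $H_0$, $f_{0,-S}\circ T_{\bar{\mbf{m}}}=f_{0,-S}=f_0$ almost surely. Hence $D_n=\norm{v\circ T_{\bar{\mbf{m}}}}$, and Corollary \ref{cor:rate} with $t=\log n$ gives $\norm{v}^2=\mcal{O}_p(W\log n/n)$. Moreover, $\mbb{E}\norm{\bar{\mbf{m}}-\mbf{m}_0}^2\leq\kappa^2/n$.

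In the first case, $D_n\leq\sqrt\Gamma\norm{v}+2\rho^L\norm{\bar{\mbf{m}}-\mbf{m}_0}=o_p(n^{-1/4})$.

In the second case, $\abs{\bar m_j-m_{0,j}}\leq a$ with probability tending to one. Fix such a data set, and let $\mbf{X}$ be a fresh feature vector with $j$th coordinate $X^{(j)}$. The variable $Q=\abs{v(T_{\bar{\mbf{m}}}\mbf{X})}\leq2M$ depends only on the other coordinates. Put $c=\min\{1/(4\rho^L),a/(2M)\}$. Given the other coordinates, the event $\abs{X^{(j)}-\bar m_j}\leq cQ$ has probability at least $2bcQ$, and on it $\abs{v(\mbf{X})}\geq Q/2$. By Jensen's inequality,
$$
\norm{v}^2\geq\tfrac{bc}{2}\,\mbb{E}_{\mbf{X}}Q^3\geq\tfrac{bc}{2}\,D_n^3.
$$
As $W\log n/n=o(n^{-3/4})$, we conclude that $D_n=o_p(n^{-1/4})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}
\begin{proof}
Let $w_0,w_1,w_2$ be the fitted weights, and write
$$
q_0=h_{\bth_f}(1,1),\qquad q_1=h_{\bth_f}(0,1)=w_0\varphi(w_2),\qquad q_2=h_{\bth_f}(1,0)=w_0\varphi(w_1).
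$$
The point $(1,1)$ has probability $1/2$ and $f_0(1,1)=1$, so Corollary \ref{cor:rate} shows that $q_0\to1$ in probability. If $q_1$ and $q_2$ both exceed $3/4$, then $w_1,w_2>0$ and $q_0=q_1+q_2>3/2$. Therefore $\min\{q_1,q_2\}\leq3/4$ with probability tending to one.

Since $\bar{\mbf{m}}\to\mbf{0}$ in probability, (\ref{eq:lip}) gives $D_n^2\geq\frac12(1-q_j)^2-o_p(1)$ for $S=\{j\}$. The larger of these two values of $D_n^2$ is thus at least $1/32-o_p(1)$. Applying the lower bound in (\ref{eq:imp}) to both sets, with $t_n=\log n$, proves the displayed inequality. The expansion for both sets would instead force both statistics to be $o_p(n^{-1/2})$.
\end{proof}

\end{document}
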